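# The Limits of Privacy Amplification via Compression: Optimal Privacy-Accuracy-Communication Trade-offs in Distributed Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

With a trusted server, secret random compression makes the costs of privacy and communication add in mean and frequency estimation (Chen, Song, Özgür and Kairouz, 2023). We determine how far this extends to the two corresponding testing problems.

For testing whether a $d$-dimensional Gaussian mean is zero or has norm at least $\alpha$, with $b$-bit messages and central $\varepsilon$-differential privacy (DP), the optimal number of clients is
$$\tilde\Theta\left(\frac{d}{\sqrt b\,\alpha^2}+\frac{d^{2/3}}{b^{1/3}\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt{d/b}}{\alpha\varepsilon}\right).$$
Compression thus multiplies the cost of privacy, even with unlimited secret shared randomness. At high privacy we find the rate up to constants: it is obtained by replacing $b$ with $\min\{d,\ b\log(1/\varepsilon)+\log^2(1/\varepsilon)\}$.

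For uniformity testing the answer is the opposite. In every parameter regime, a suitable secret compression attains the sum of the private and the communication-limited sample complexities, up to a constant factor.

## 1 Introduction

A server in federated learning (FL) or analytics (FA) often needs only a decision, such as whether the mean of the clients' vectors has moved or whether their items follow a reference distribution. In the central DP model, the clients send short messages, and a trusted server releases a private decision.

For estimation, Chen, Song, Özgür and Kairouz [1] showed that the two constraints do not interfere. Each client reports a secretly chosen part of its sample, and this secrecy offsets the sensitivity that compression adds. Applied to clipped samples from $N(\theta,I_d)$ with $\|\theta\|\le\sqrt d$, their Theorem 4.4 estimates $\theta$ to error $\alpha$ with
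$$\tilde O\left(\frac{d^2}{b\alpha^2}+\frac{d}{\alpha\varepsilon}\right)$$
clients. The privacy term does not depend on $b$. Once $\varepsilon\le\alpha/d$, messages of $\tilde O(1)$ bits match the uncompressed rate.

We ask whether this remains true for testing. The best non-private test has all clients project onto one common $b$-dimensional subspace, which shrinks the signal by a factor $\sqrt{d/b}$. Privatizing that test inflates the leading privacy term by the same factor. This is the kind of loss that secret compression removes in [1].

For mean testing, we show that only logarithmic factors of this loss can be removed. Let one client's sample have correlation $t$ with the remaining data, and view the rejection probability as a function of $t$. Privacy confines this function to an interval of length $O(\varepsilon)$. The message length makes it close to a low-degree polynomial, for every value of the secret. Bernstein's inequality then bounds its slope by $\tilde O(\varepsilon\sqrt b)$, a product of the two budgets.

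One might expect a similar obstruction for frequencies, but there is none. If all clients report on the same secret subset of the domain, the test gets coordination and amplification together.

**Our contributions.** We characterize private $b$-bit mean testing up to logarithmic factors in all regimes, and up to constants when $\varepsilon\le(\alpha/d)^4$. For example, take $b=1$ and $\varepsilon=\alpha/d$. Either constraint alone requires $\tilde\Theta(d/\alpha^2)$ clients, while the two together require $\tilde\Theta(d^{3/2}/\alpha^2)$. At this $\varepsilon$, matching the uncompressed private rate takes $\tilde\Omega(d)$ bits for testing, against $\tilde O(1)$ for estimation.

We also characterize private $b$-bit uniformity testing up to constants, and show that secrecy is necessary to attain that rate. Table 1 summarizes the results.

| Constraint | Mean testing | Uniformity testing |
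|---|---|---|
| Central DP | $\tilde\Theta\big(\frac{\sqrt d}{\alpha^2}+\frac{d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}\big)$ [2] | $\Theta(n_{\rm DP})$ [5] |
| $b$ bits | $\Theta\big(\frac d{\sqrt b\alpha^2}\big)$ [3, 4] | $\Theta\big(\frac d{2^{b/2}\alpha^2}\big)$ [6] |
| Both (this paper) | $\tilde\Theta\big(\frac d{\sqrt b\alpha^2}+\frac{d^{2/3}}{b^{1/3}\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt{d/b}}{\alpha\varepsilon}\big)$ | $\Theta\big(\frac d{2^{b/2}\alpha^2}+n_{\rm DP}\big)$ |

*Table 1: Optimal number of clients. The quantity $n_{\rm DP}$ is defined in (3).*

**Notation.** Unmarked norms of vectors are Euclidean. The letter $C$ and the symbols $\lesssim,\gtrsim$ denote or hide universal constants. Tildes hide logarithmic factors. Throughout,
$$0<\alpha\le\tfrac14,\qquad 0\le\delta\le\varepsilon\le\tfrac13,\qquad \ell:=\ln(e/\varepsilon),\qquad B:=\ell(b+\ell).$$

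## 2 Problem Formulation

There are $n$ clients with data $x_1,\dots,x_n$. They share with the server an arbitrary random variable $R$, which is independent of the data and hidden from whoever sees the decision. Private coins can be included in $R$.

Client $i$ sends $Y_i=\mathsf{enc}_i(x_i,R)$ from an alphabet of size $2^b$. The server accepts or rejects based on $(Y^n,R)$. Let $A(x^n)$ be the rejection probability, averaged over $R$.

**Definition 2.1.** A test is $(\varepsilon,\delta)$-DP if, for all datasets $x^n,x'^n$ differing in one client and each decision $o$,
$$\Pr(o\mid x^n)\le e^\varepsilon\Pr(o\mid x'^n)+\delta.$$
It is *$\eta$-stable* if $|A(x^n)-A(x'^n)|\le\eta$ for all such pairs.

These notions are equivalent up to constants, as observed in [5]. An $(\varepsilon,\delta)$-DP test is $3\varepsilon$-stable, since $e^\varepsilon-1+\delta\le3\varepsilon$. Conversely, flip the output of an $(\varepsilon/20)$-stable test with probability $1/20$. Both decisions then have probability at least $1/20$, so the test is $(\varepsilon,0)$-DP. All our upper bounds therefore hold with $\delta=0$.

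**Distributed mean testing.** The samples are i.i.d. $N(\theta,I_d)$, and $1\le b\le d$. The test must accept if $\theta=0$ and reject if $\|\theta\|\ge\alpha$, each with probability at least $2/3$. Let $n_{\rm mean}$ be the least $n$ for which a $b$-bit $(\varepsilon,\delta)$-DP test exists.

**Distributed uniformity testing.** The samples are i.i.d. from a distribution $p$ on $[d]$, and $2\le2^b\le d$. The test must distinguish the uniform distribution from every $p$ at total variation distance at least $\alpha$ from it. Define $n_{\rm unif}$ in the same way.

Any constant error probability can be reached by a majority vote over a constant number of disjoint groups. This preserves privacy.

## 3 Related Works

**Privacy amplification via compression.** The model and the amplification principle come from [1]. Later work compresses private mechanisms exactly [7] and implements the amplification with two servers [8]. These results concern estimation.

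**Private and distributed testing.** The central DP rates in Table 1 are due to Narayanan [2], improving on [9], and to Acharya, Sun and Zhang [5]. The communication-limited rates are due to Acharya, Canonne and Tyagi [3, 6] and to Szabó, Vuursteen and van Zanten [4]. See [10] for recent work on limited shared randomness. Testing under both privacy and communication constraints has been studied for *local* DP, for example in [11]. For central DP, we know of no earlier lower bound for our two problems beyond the maximum of the separate rates.

**Techniques.** Without privacy, the $\sqrt b$ limit on sensing a Gaussian correlation appears in [12]. Applying hypercontractivity to the cells of a message follows [13], and our use of Bernstein's inequality is in the tradition of the polynomial method [14].

Our schemes use the random projection of [3], the reduction to signs of [9], and the coordinate subsampling of [1]. Guessing part of a message is a form of the distributed simulation in [6]. Random subsets at several scales appear in the non-private tests of Acharya, Canonne and Tyagi. We combine the scales into one statistic, in the manner of multilevel Monte Carlo [15], to avoid splitting the privacy budget.

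## 4 Distributed Mean Testing

We begin with a scheme that uses no amplification. It calls the following result of [2]: an $(\varepsilon,0)$-DP test can distinguish the uniform distribution on $\{\pm1\}^k$ from all product distributions whose mean has norm at least $a$, using
$$\tilde O\left(\frac{\sqrt k}{a^2}+\frac{k^{1/3}}{a^{4/3}\varepsilon^{2/3}}+\frac1{a\varepsilon}\right)\tag{1}$$
samples.

> **Algorithm 1: Common Projection**
>
> 1. Draw a uniformly random $O\in\mathbb R^{b\times d}$ with orthonormal rows. It may be public.
> 2. Client $i$ sends $\operatorname{sgn}(Ox_i)$.
> 3. The server runs the test in (1) with $k=b$ and $a=\frac{\alpha}{40}\sqrt{b/d}$.

**Theorem 4.1.** *Algorithm 1 gives*
$$n_{\rm mean}=\tilde O\left(\frac d{\sqrt b\,\alpha^2}+\frac{d^{2/3}}{b^{1/3}\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt{d/b}}{\alpha\varepsilon}\right).$$

### 4.1 Amplification with a nonlinear decoder

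Secret compression improves on Algorithm 1 by logarithmic factors. From subsampled coordinates, the server can estimate any multilinear function of $s=\operatorname{sgn}(x)$ without bias. We choose functions that are bounded on the whole cube but respond linearly to a small mean. Set
$$\gamma=\min\left\{1,\frac{b+\ell}{16d}\right\},\qquad \omega^2=\min\left\{1,\frac{\gamma\ell}{32}\right\},\qquad f_v(s)=\operatorname{Im}\prod_{j=1}^d(1+\mathrm i\,\omega v_js_j),$$
where $v$ ranges over $\mathcal V=\{v\in(2\sqrt d)^{-1}\mathbb Z^d:\|v\|\le1\}$. Also set
$$\Delta=\omega\alpha/8,\qquad V=3e^{\ell/8},\qquad M=8V/\Delta.$$
Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

> **Algorithm 2: Coordinate Subsampled Product Test**
>
> Each client $i$ uses an independent secret seed shared with the server.
>
> 1. The seed includes each coordinate in a set $J$ independently with probability $\gamma$. It also makes a uniform guess of the last $k=(|J|-b+1)_+$ entries of $s_J$, where $s=\operatorname{sgn}(x_i)$.
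> 2. The client sends the other entries of $s_J$, and a bit $\xi$ indicating whether the guess is correct.
> 3. For each $v\in\mathcal V$, the server computes
> $$\hat f_{i,v}=\xi\,2^k\operatorname{Im}\prod_{j\in J}(1+\mathrm i\,\omega v_js_j/\gamma)$$
> and clips it to $[-M,M]$, obtaining $g_{i,v}$.
> 4. The server forms
> $$F_v=\sum_ig_{i,v},\qquad \Psi(F)=M^2\ln\Big(\frac1{|\mathcal V|}\sum_ve^{F_v/M^2}\Big),$$
> and rejects with probability $\chi\big(4\Psi(F)/(n\Delta)\big)$.

**Theorem 4.2.** *If $\varepsilon\le(\alpha/d)^4$, Algorithm 2 gives*
$$n_{\rm mean}\lesssim\frac{1+\sqrt{d/B}}{\alpha\varepsilon}.$$

### 4.2 Lower bounds

Our main result shows that neither scheme can be substantially improved.

**Theorem 4.3.** *For arbitrary encoders, decoders and secret shared randomness,*
$$n_{\rm mean}\gtrsim\frac d{\sqrt b\,\alpha^2}+\frac{d^{2/3}}{B^{1/3}\alpha^{4/3}\varepsilon^{2/3}}+\frac{1+\sqrt{d/B}}{\alpha\varepsilon}.\tag{2}$$

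The proof replaces the clients' samples one at a time and applies the following inequality at each step.

**Lemma 4.4 (Privacy times communication).** *Let $W$, $Z$ and $R$ be independent, with $Z\sim N(0,I_d)$. Let $G\sim N(0,I_d)$ be a function of $W$. Suppose that*
$$h(x,w)=\mathbb E_R\,\phi(\mathsf{enc}(x,R),w,R),$$
*where $\mathsf{enc}$ takes at most $2^b$ values and $0\le\phi\le1$. Suppose also that $|h(x,w)-h(x',w)|\le3\varepsilon$ for all $x,x',w$. Then the function*
$$Q(t)=\mathbb E\,h\big(tG+\sqrt{1-t^2}\,Z,\ W\big)$$
*satisfies $|Q(t)-Q(0)|\le C\varepsilon|t|\sqrt B$ for all $t\in[-1,1]$.*

The lemma assumes stability only after averaging over $R$, so it accounts for any amplification that the secret provides.

**Corollary 4.5.** *Theorem 4.1 is optimal up to logarithmic factors. If $\varepsilon\le(\alpha/d)^4$, then*
$$n_{\rm mean}=\Theta\left(\frac1{\alpha\varepsilon}\left(1+\sqrt{\frac d{b\ell+\ell^2}}\right)\right).$$

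In this range, the uncompressed rate $1/(\alpha\varepsilon)$ is attainable exactly when $b+\ell\gtrsim d/\ell$. One-bit messages attain it exactly when $\varepsilon\le e^{-\Omega(\sqrt d)}$.

**Remark 4.6 (Scope).** We bound the maximum message length, as in the problem formulation of [1]. The binomial message lengths in the mean estimation scheme of [1] exceed $O(b+\log(n/\delta))$ with probability at most $\delta$. We do not claim (2) when only the expected length is bounded. Both upper bounds allow exponential computation at the server.

## 5 Distributed Uniformity Testing

Without compression, the optimal sample size is $\Theta(n_{\rm DP})$ [5], where
$$n_{\rm DP}(d,\alpha,\varepsilon)=\frac{\sqrt d}{\alpha^2}+\frac{\sqrt d}{\alpha\sqrt\varepsilon}+\frac{d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}.\tag{3}$$

Restricting attention to a secret $1/K$ fraction of the domain keeps about $n/K$ samples and amplifies privacy by a factor of order $K$. These effects cancel in all three privacy terms:
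$$K\,n_{\rm DP}(d/K,\alpha,K\varepsilon)=\frac{\sqrt{Kd}}{\alpha^2}+\frac{\sqrt d}{\alpha\sqrt\varepsilon}+\frac{d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}.\tag{4}$$

> **Algorithm 3: Secret Subset Test**
>
> 1. Draw one secret uniform subset $S\subseteq[d]$ of size $k=2^{b-1}$. Put $K=d/k$.
> 2. Each client sends its item's position in $S$, or $\perp$ if the item is outside $S$.
> 3. The server tests whether $p(S)=1/K$, and whether $p$ conditioned on $S$ is uniform. Both subtests are $\eta'$-stable in the messages, where $\eta'=\min\{1,K\varepsilon/80\}$. It rejects if either does.

A small subset can miss an alternative that deviates strongly on few symbols. A second test handles this case. Its levels are the integers $j\ge0$ for which $a_j:=\rho_j\alpha\le1/4$, where $\rho_j:=2^{j+b}$. Let $C_1,C_2$ be large integer constants.

> **Algorithm 4: Multilevel Symbol Test**
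>
> 1. Using a secret uniform permutation of the clients, form $t_j=C_1\rho_j$ groups of size $n_j=\lceil C_2d\sqrt{\rho_j}/a_j^2\rceil$ at each level $j$. All groups are disjoint.
> 2. Give each group an independent secret uniform symbol. Each member reports whether it holds that symbol.
> 3. A level-$j$ group with $N$ positive reports has deficit estimate $D=1-dN/n_j$ and score $t_j^{-1}\min\{a_j,(D-a_j)_+\}$.
> 4. With $T$ the sum of all scores, reject with probability $\min\{1,64T/\alpha\}$.

**Theorem 5.1.** *Algorithms 3 and 4 together attain the optimal rate*
$$n_{\rm unif}=\Theta\left(\frac d{2^{b/2}\alpha^2}+n_{\rm DP}(d,\alpha,\varepsilon)\right).$$

For this problem, secrecy is worth a polynomial factor.

**Proposition 5.2.** *Let $d$ be even. Suppose that privacy must hold conditionally on every value of the shared randomness, although each party may keep independent private coins. Then uniformity testing requires $n\gtrsim\sqrt{d/2^b}/(\alpha\varepsilon)$.*

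## Appendix A: Proof of Theorem 4.1

If $X\sim N(\vartheta,I)$, then $\operatorname{sgn}(X)$ has independent coordinates with means $\operatorname{erf}(\vartheta_j/\sqrt2)$. Each mean has absolute value at least $\frac12\min\{1,|\vartheta_j|\}$. Hence
$$\|\mathbb E\operatorname{sgn}(X)\|\ge\tfrac12\min\{1,\|\vartheta\|\}.\tag{5}$$

Given $O$, we have $OX_i\sim N(O\theta,I_b)$. Under the null, the messages are uniform. For $\theta\ne0$ and $0<\beta<1$, Lemma 2.2 of [16] gives
$$\Pr\left(\|O\theta\|^2\le\beta\tfrac bd\|\theta\|^2\right)\le(\beta e^{1-\beta})^{b/2}.$$
Take $\beta=1/400$. Under the alternative, with probability at least $0.9$ the mean message has norm at least $\frac\alpha{40}\sqrt{b/d}$. Run the test in (1) with error probability $0.1$, and substitute this value of $a$. ∎

## Appendix B: Proof of Theorem 4.2

Each message has at most $b$ bits. When $\xi=1$, the server knows $s_J$, so it can compute $\hat f_{i,v}$.

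**One client.** Fix the client's input. Since $\mathbb E[\xi2^k\mid J]=1$ and coordinates enter $J$ independently,
$$\mathbb E\hat f_{i,v}=f_v(s),\qquad |f_v(s)|\le e^{\omega^2/2}<2.$$
Using $2^k\le1+2^{|J|-b+1}$, we obtain
$$\mathbb E\hat f_{i,v}^2\le\mathbb E\Big[2^k\prod_{j\in J}\Big(1+\frac{\omega^2v_j^2}{\gamma^2}\Big)\Big]\le e^{\omega^2/\gamma}+2^{1-b}e^{\gamma d+2\omega^2/\gamma}\le V.$$
The last step uses $\gamma d\le(b+\ell)/16$ and $\omega^2/\gamma\le\ell/32$. Clipping therefore changes the mean by at most $V/M$. For every input,
$$|\mathbb Eg_{i,v}-f_v(s)|\le\Delta/8,\qquad|\mathbb Eg_{i,v}|\le3.\tag{6}$$

**Choice of $n$.** We have $\omega\gtrsim\min\{1,\sqrt{B/d}\}\ge d^{-1/2}$. Since $\varepsilon\le(\alpha/d)^4$,
$$\frac{dM^2/\Delta^2}{1/(\Delta\varepsilon)}\lesssim\frac{d\,\varepsilon^{3/4}}{\Delta^3}\lesssim\frac{d^{5/2}\varepsilon^{3/4}}{\alpha^3}\le1.$$
Thus, for any large constant $C_0$, we can choose $n=O(1/(\Delta\varepsilon))$ such that
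$$n\ge\frac{C_0}{\Delta\varepsilon},\qquad n\ge\frac{C_0\,dM^2}{\Delta^2}.\tag{7}$$
This $n$ has the claimed order.

**Signal.** Let $m=\mathbb E\operatorname{sgn}(X)$. By independence of the coordinates,
$$\mathbb Ef_v(\operatorname{sgn}X)=\prod_j(1+\omega^2v_j^2m_j^2)^{1/2}\cdot\sin\varphi(v),\qquad\varphi(v):=\sum_j\arctan(\omega v_jm_j).$$
Under the null, this vanishes for every $v$.

Under the alternative, $\|m\|\ge\alpha/2$ by (5). Round $m/\|m\|$ toward zero to obtain $v\in\mathcal V$. The rounding error has norm at most $1/2$, so $\langle v,m\rangle\ge\alpha/4$. Also $0\le v_jm_j\le1$, and therefore $\varphi(v)\ge\pi\omega\alpha/16$.

If $\varphi(v)\le1$, then $\sin\varphi(v)\ge\frac2\pi\varphi(v)\ge\Delta$. Otherwise, move coordinates of $v$ toward zero, one grid step at a time. Each step lowers $\varphi$ by at most $1/2$, so we reach a point with $\varphi\in(1/2,1]$. In both cases some $v\in\mathcal V$ has $\mathbb Ef_v\ge\Delta$.

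**Accuracy.** Elements of $2\sqrt d\,\mathcal V$ are integer vectors of $\ell_1$ norm at most $2d$. Hence $|\mathcal V|\le2^d\binom{3d}d\le16^d$, and
$$\max_vF_v-3dM^2\le\Psi(F)\le\max_vF_v.$$
By Hoeffding's inequality and (7),
$$\Pr\Big(\max_v|F_v-\mathbb EF_v|>\frac{n\Delta}8\Big)\le2\cdot16^d\exp\Big(-\frac{n\Delta^2}{128M^2}\Big)\le0.1.$$
Outside this event, (6) gives $\Psi\le n\Delta/4$ under the null. Under the alternative it gives $\Psi\ge3n\Delta/4-3dM^2\ge n\Delta/2$. The decision is then correct.

**Privacy.** Put $\Lambda=n\Delta/4$ and $H(F)=\chi(\Psi(F)/\Lambda)$. By (7), $M^2\le\Lambda$.

The gradient of $\Psi$ is a probability vector, so $\|\nabla H\|_1\le C/\Lambda$. Along any direction $g$ with $\|g\|_\infty\le M$, the first derivative of $\Psi$ has absolute value at most $M$. Its second derivative is a variance of the entries of $g$ divided by $M^2$, so it lies in $[0,1]$. The second derivative of $H$ along $g$ is therefore bounded in absolute value by
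$$C\left(\frac{M^2}{\Lambda^2}+\frac1\Lambda\right)\lesssim\frac1\Lambda.$$

Fix any dataset, and let $F^{-i}$ omit client $i$. The vector $g_i$ is independent of $F^{-i}$, because the seeds are independent. Taylor's theorem and (6) give
$$|\mathbb EH(F^{-i}+g_i)-\mathbb EH(F^{-i})|\le\mathbb E\|\nabla H(F^{-i})\|_1\,\|\mathbb Eg_i\|_\infty+\frac C\Lambda\lesssim\frac1\Lambda.$$
The law of $F^{-i}$ does not depend on $x_i$. For large $C_0$, the test is thus $(\varepsilon/20)$-stable. The output flip of Section 2 completes the proof. ∎

## Appendix C: Proofs of Lemma 4.4 and Theorem 4.3

We use two classical facts. Write $f^{=k}$ for the degree-$k$ Hermite component of $f$, with norms of functions taken under $N(0,I_d)$.

**Fact C.1 (Hermite expansion and hypercontractivity [17]).** If $X,G$ are $t$-correlated standard Gaussian vectors, then $\mathbb Ef(X)g(G)=\sum_kt^k\langle f^{=k},g^{=k}\rangle$. Moreover, for $0<\tau\le1$,
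$$\Big(\sum_k\tau^{2k}\|f^{=k}\|_2^2\Big)^{1/2}\le\|f\|_{1+\tau^2}.$$

**Fact C.2 (Bernstein's inequality).** If a polynomial $P$ of degree at most $D$ satisfies $|P|\le m$ on $[-r,r]$, then $|P'(t)|\le Dm/\sqrt{r^2-t^2}$ for $|t|<r$.

### Proof of Lemma 4.4

The stability assumption gives
$$|Q(t)-Q(0)|\le3\varepsilon\qquad(|t|\le1).\tag{8}$$

Fix $R$. For each message $y$, define
$$S_y=\{x:\mathsf{enc}(x,R)=y\},\qquad\psi_y(g)=\mathbb E_W[\phi(y,W,R)\mid G=g]\in[0,1].$$
Let $q_y$ be the Gaussian measure of $S_y$, and put $\tau=\min\{1,\sqrt{\ell/b}\}$. Cauchy–Schwarz, Fact C.1 and concavity give
$$\sum_y\big|\langle\mathbf 1_{S_y}^{=k},\psi_y^{=k}\rangle\big|\le\tau^{-k}\sum_yq_y^{1/(1+\tau^2)}\le\tau^{-k}\,2^{b\tau^2}\le\tau^{-k}e^\ell.$$
This bound holds for every $R$. Averaging the Hermite expansion over $R$, we get
$$Q(t)=\sum_{k\ge0}c_kt^k\quad(|t|<\tau),\qquad|c_k|\le e^\ell\tau^{-k}.$$

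Let $D=\lceil2\ell\rceil$ and $P(t)=\sum_{k=1}^Dc_kt^k$. For $|t|\le\tau/3$,
$$|Q(t)-Q(0)-P(t)|\le\tfrac32\,e^\ell\,3^{-D}\,\frac{|t|}\tau\le\varepsilon\frac{|t|}\tau,\tag{9}$$
where we used $e^{-\ell}=\varepsilon/e$.

By (8) and (9), $|P|\le4\varepsilon$ on $[-\tau/3,\tau/3]$. Fact C.2 then gives $|P'|\le14\varepsilon D/\tau$ on $[-\tau/6,\tau/6]$. Since $P(0)=0$, (9) yields
$$|Q(t)-Q(0)|\le15\,\varepsilon D|t|/\tau$$
on that interval. For $|t|>\tau/6$, the same bound follows from (8). Finally,
$$D/\tau\le3\max\{\ell,\sqrt{b\ell}\}\le3\sqrt B.\qquad∎$$

### Proof of Theorem 4.3

**The separate bounds.** The public-coin lower bound of [4], with one sample per machine, states that a test with error probabilities at most $1/3$ requires
$$\alpha^2\gtrsim\min\left\{\frac d{n\sqrt b},\ \sqrt{\frac dn}\right\}.$$
Since $\alpha\le1$, this gives $n\gtrsim d/(\sqrt b\,\alpha^2)$. In particular,
$$nB\gtrsim d.\tag{10}$$

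Next, if $\|\theta\|=\alpha$, then $N(\theta,I_d)$ and $N(0,I_d)$ are within total variation distance $\alpha$. Couple the two datasets client by client. Stability gives $1/3\le3\varepsilon n\alpha$, so $n\gtrsim1/(\alpha\varepsilon)$.

**Hybrids.** Draw $\theta\sim N(0,uI_d)$ with $u=300\alpha^2/d$. The chi-square Chernoff bound gives
$$\Pr(\|\theta\|<\alpha)\le(e/300)^{d/2}<0.1.$$
Let $\mathsf H_i$ be the law in which clients $1,\dots,i$ receive independent $N(0,I_d)$ samples, and the others receive conditionally independent $N(\theta,I_d)$ samples. Correctness implies
$$\mathbb E_{\mathsf H_0}A-\mathbb E_{\mathsf H_n}A\ge0.9\cdot\tfrac23-\tfrac13>\tfrac14.\tag{11}$$

**One step.** The data $W=X_{-i}$ of the other clients has the same law under $\mathsf H_{i-1}$ and $\mathsf H_i$. Let $m=n-i$. For $m\ge1$, define
$$G=\frac{\sum_{j>i}X_j}{\sqrt{m(1+mu)}}\sim N(0,I_d),\qquad r=u\sqrt{\frac m{1+mu}}\le\min\{u\sqrt n,\sqrt u\}.$$
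Gaussian conditioning gives $\theta\mid W\sim N(rG,(u-r^2)I_d)$. Under $\mathsf H_{i-1}$ we can therefore write
$$X_i=\sqrt{1+u}\,\big(tG+\sqrt{1-t^2}\,Z\big),\qquad t=\frac r{\sqrt{1+u}},$$
with $Z$ standard Gaussian and independent of $W$.

Apply Lemma 4.4 with $h(x,w)$ equal to the rejection probability when client $i$ holds $\sqrt{1+u}\,x$ and the others hold $w$. Replacing $X_i$ by an independent $N(0,(1+u)I_d)$ sample changes $\mathbb EA$ by at most $C\varepsilon r\sqrt B$. When $m=0$, the sample is already independent of $W$, and this replacement costs nothing.

It remains to change the variance to $1$. The relative entropy of $N(0,(1+u)I_d)$ from $N(0,I_d)$ is at most $du^2/4$. By Pinsker's inequality and stability, this changes $\mathbb EA$ by at most $3\varepsilon u\sqrt d$.

**Summing the steps.** From (11),
$$1\lesssim n\varepsilon\left(\sqrt B\min\{u\sqrt n,\sqrt u\}+u\sqrt d\right).$$
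We have $u\sqrt d=\sqrt{300}\,\alpha\sqrt u\lesssim\sqrt{uB}$. By (10), also $u\sqrt d\lesssim u\sqrt{nB}$. The last term can thus be absorbed, leaving
$$1\lesssim n^{3/2}\varepsilon u\sqrt B\qquad\text{and}\qquad1\lesssim n\varepsilon\sqrt{uB}.$$
Substituting $u$ gives the two remaining terms of (2). ∎

## Appendix D: Proof of Theorem 5.1

The lower bound is the maximum of $\Omega(n_{\rm DP})$ from [5] and the public-coin bound $\Omega(d/(2^{b/2}\alpha^2))$ from [6]. For the upper bound, let $n$ be a sufficiently large multiple of the claimed rate.

Define the deficits $z_x=(1-dp_x)_+\in[0,1]$. Their average over $x\in[d]$ is the total variation distance of $p$ from uniform. With $a_0=2^b\alpha$, every alternative satisfies at least one of
$$\text{(I)}\quad\frac1d\sum_x\min\{z_x,4a_0\}\ge\frac\alpha2,\qquad\qquad\text{(II)}\quad\frac1d\sum_x(z_x-4a_0)_+\ge\frac\alpha2.$$

### D.1 Algorithm 3 detects case (I)

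**Subtests.** Let $N_S$ be the number of messages other than $\perp$. The first subtest rejects with probability $\frac{32}\alpha|KN_S/n-1|-1$, clipped to $[0,1]$. It is $32K/(n\alpha)$-stable.

The second subtest is omitted if $k=1$. Otherwise it takes the first $\lfloor n/(2K)\rfloor$ messages other than $\perp$, pads with a fixed symbol if necessary, and shuffles them. It runs the test of [5] on domain $S$, with distance $\alpha/20$ and privacy parameter $\eta'/3$. Changing one message replaces at most one element of this multiset, so the subtest is $\eta'$-stable.

We may assume that $n/K$ is a large multiple of $n_{\rm DP}(k,\alpha,\eta')$. If $\eta'<1$, this follows from (4). If $\eta'=1$, it follows from $n_{\rm DP}(k,\alpha,1)\le4\sqrt k/\alpha^2$. In particular, the first subtest is also $\eta'$-stable.

**Privacy.** Replacing an item $x$ by $x'$ changes a message only if $S$ contains $x$ or $x'$. This has probability at most $2/K$. The algorithm therefore has stability at most $(2/K)(2\eta')\le\varepsilon/20$.

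**Accuracy.** Under the null, Chebyshev's inequality and the guarantee of [5] make the rejection probability smaller than any prescribed constant.

In case (I), let $U=\sum_{x\in S}\min\{z_x,4a_0\}$. Then $\mathbb EU\ge k\alpha/2=a_0/4$. Sampling without replacement gives $\operatorname{Var}U\le4a_0\,\mathbb EU\le16(\mathbb EU)^2$. By the Paley–Zygmund inequality, with probability at least $1/68$,
$$\sum_{x\in S}|p_x-1/d|\ge U/d\ge\alpha/(4K).$$
Fix such an $S$. There are two possibilities.

- If $|Kp(S)-1|\ge\alpha/8$, the first subtest rejects with probability at least $0.99$. This follows from Chebyshev's inequality, since $\operatorname{Var}(KN_S/n)\le K^2p(S)/n$.
- Otherwise, the triangle inequality shows that $p$ conditioned on $S$ is at distance at least $\alpha/20$ from uniform. With probability close to one, no padding is needed. Conditionally on that event, the retained items are i.i.d. from this distribution. The second subtest therefore rejects with probability at least $0.99$.

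Repeat the algorithm independently on a constant number of disjoint groups, and reject if any copy rejects. This gives error at most $0.1$ under the null and in case (I), with the same stability.

### D.2 Algorithm 4 detects case (II)

The number of clients used is
$$\sum_jt_jn_j\lesssim\frac d{\alpha^2}\sum_j\rho_j^{-1/2}\lesssim\frac d{2^{b/2}\alpha^2}.$$
We will repeatedly use
$$d/n_j\le a_j^2/(C_2\sqrt{\rho_j}).\tag{12}$$

**Accuracy.** Suppose that a level-$j$ group has a symbol $x$ with $z_x\ge4a_j$. Its estimate $D$ has mean $z_x$ and variance at most $d/n_j$. By (12), $D\ge2a_j$ with probability at least $1/2$, and the score is then $a_j/t_j$.

Every $z_x\ge4a_0$ has a level with $z_x/8<a_j\le z_x/4$. In case (II), it follows that $\mathbb ET\ge\alpha/32$.

With i.i.d. data, the scores are independent and lie in $[0,\alpha/C_1]$. Hence $\operatorname{Var}T\le(\alpha/C_1)\,\mathbb ET$, and for large $C_1$,
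$$\Pr(T<\alpha/64)\le128/C_1\le0.1.$$

Under the null, the binomial lower-tail bound gives $\Pr(D>a_j)\le e^{-C_2\sqrt{\rho_j}/2}$. For large $C_2$,
$$\Pr(T>0)\le\sum_jC_1\rho_j\,e^{-C_2\sqrt{\rho_j}/2}\le0.1.$$

**Privacy.** Fix any dataset, and replace $x_i$ by a dummy item that matches no symbol. It suffices to show that the expected absolute change in $T$ is $O(1/n)$.

The replacement matters only if client $i$ belongs to a group whose symbol is $x_i$. At level $j$, this has probability $t_jn_j/(nd)$. Condition on this event, and let $D_j$ be the group's estimate after the replacement. The score changes by at most $d/(n_jt_j)$. It does not change unless $D_j\in[a_j,3a_j]$. The expected change in $T$ is therefore at most
$$\frac1n\sum_j\Pr\big(D_j\in[a_j,3a_j]\big).\tag{13}$$

Let $f$ be the fraction of the other $n-1$ clients that hold $x_i$, and put $z=1-df$. This number does not depend on $j$. The other members of the group are sampled without replacement, so (12) gives
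$$z\le\mathbb ED_j\le z+\frac{a_j}4,\qquad\operatorname{Var}D_j\le\frac{(1-z)\,a_j^2}{\sqrt{\rho_j}}.$$
At most four levels satisfy $z\in[a_j/2,4a_j]$. At any other level, there are two cases.

- If $z\ge-1$, then $\mathbb ED_j$ is at distance at least $a_j/4$ from $[a_j,3a_j]$, and $1-z\le2$.
- If $z<-1$, this distance is at least $|z|$, and $1-z\le2z^2$.

In both cases, Chebyshev's inequality bounds the probability in (13) by $32/\sqrt{\rho_j}$. These bounds are summable, so (13) is $O(1/n)$. Algorithm 4 thus has stability $O(1/(n\alpha))$, which is at most $\varepsilon/20$ for our choice of $n$.

Finally, run the two tests on disjoint halves of the clients, and reject if either does. The combined test is $(\varepsilon/20)$-stable and has error at most $0.2$. The output flip of Section 2 completes the proof. ∎

## Appendix E: Proof of Proposition 5.2

Let $p_0$ be the uniform distribution. Following [18], draw independent uniform signs $\sigma_j$ and set
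$$p=p_0+\frac{2\alpha}d\sum_{j=1}^{d/2}\sigma_j(e_{2j-1}-e_{2j}).$$
Then $p$ is at distance $\alpha$ from $p_0$, and $\mathbb E(p-p_0)(p-p_0)^\top\preceq(8\alpha^2/d^2)I_d$.

Fix the shared randomness, and let $w_i(y\mid x)$ be the channel of client $i$. Let $\Pi_i$ project onto the span of the vectors $w_i(y\mid\cdot)\in\mathbb R^d$. This span has dimension at most $2^b$, contains the constant vectors, and does not depend on $\sigma$.

Change the clients' laws from $p_0$ to $p$ one at a time. At step $i$, let $g(x)$ be the rejection probability given $x_i=x$. The vector $g$ lies in the range of $\Pi_i$, and its entries differ by at most $3\varepsilon$. After subtracting a constant from $g$, the change at this step is at most
$$|\langle g,p-p_0\rangle|\le3\varepsilon\sqrt d\,\|\Pi_i(p-p_0)\|.$$
Since $\mathbb E\|\Pi_i(p-p_0)\|^2\le8\alpha^22^b/d^2$, summing over the clients and averaging gives
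$$\tfrac13\le3\varepsilon n\alpha\sqrt{8\cdot2^b/d}.\qquad∎$$
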